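# Lyapunov Spectra of Noisy Inference Dynamics with a Fixed Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inference algorithm of Çakmak and Opper iterates one fixed rotation invariant matrix. Dynamical functional theory assigns it a single convergence rate, by letting the number $N$ of nodes grow before the number of iterations. We ask for the whole Lyapunov spectrum of a finite system that runs arbitrarily long. We assume that every step carries random errors of fixed, arbitrarily small strength. For runs whose slopes do not degenerate, we prove that the known rate formula, evaluated along the run, gives the upper edge of the bulk of the spectrum, up to an error that vanishes with the noise. If the run also has a stationary limiting single-node process, and the spectral law of the matrix has no atom heavier than $1/2$, this process determines the whole bulk. We obtain the spectrum in closed form for a noisy chaotic network with symmetric couplings. We also prove that the discrete-time tanh network with independent Gaussian couplings, additive noise and large gain has order $N$ positive exponents.

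## 1 Introduction

Mean field methods replace a large random dynamical system by a stochastic process for one node. They were used to locate the onset of chaos in random neural networks [1], including discrete-time networks with noise [2]. The same reduction now describes message passing with rotation invariant matrices [3, 4], where it has been proved for a fixed number of iterations [5, 6].

The algorithm of Çakmak and Opper [4] is unusual in that its matrix never changes. It is an autonomous dynamical system, with a growth rate for each of its $N$ directions. The analysis in [4], continued in [7], writes the susceptibility as an alternating product of this matrix and diagonal matrices. It yields one rate $\mu_\rho$, with $N\to\infty$ taken first. This suggests a question. *If a system of fixed size runs for an arbitrarily long time, what are all of its rates, and does the single-node process still determine them?*

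The existence of a thermodynamic limit for Lyapunov spectra was proposed by Ruelle [8]. Newman [9] computed the limit for products of independent isotropic matrices. Kargin [10] expressed it through the S-transform, and Hanin and Paouris [11] gave non-asymptotic bounds for independent Gaussian factors. These results use a fresh matrix at every step. For networks with fixed couplings, the spectrum has been studied numerically [12], and a large-$N$ theory was recently given by Clark [13]. We know of no proof for a fixed random matrix that allows time to diverge first. Submultiplicativity bounds volume growth in a long run by the growth in short windows, but the reverse bound is missing. The directions expanded in one window could be exactly those contracted in the next.

In this paper we prove the reverse bound in the presence of weak noise. Its source is that the minors of the coupling matrix are never too small. The bound plays the role of the avalanche principle [14], and the use of noise to make exponents tractable follows [15]. We then combine it with free probability to find the edge of the spectrum, to exchange the two limits, and to treat two chaotic networks.

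Section 2 recalls the algorithm and Section 3 defines the noisy dynamics. Section 4 states the results, Section 5 gives the examples and Section 6 concludes. All proofs are in the Appendix.

## 2 The model and the iterative algorithm

Consider a posterior proportional to $N(\theta|0,K)\prod_{i\le N}p(y_i|\theta_i)$. Let $m_\nu(\rho,y)$ and $m'_\nu(\rho,y)$ be the mean and variance of the scalar density proportional to $p(y|\theta)e^{-\nu\theta^2/2+\rho\theta}$. Write $\langle\cdot\rangle$ for the average over nodes. The algorithm of [4] is

$$\rho(t)=AF(\rho(t-1)),\qquad F(\rho)=\frac{m_\nu(\rho,y)}{\langle m'_\nu(\rho,y)\rangle}-\rho,\qquad A=\frac1\chi K(\lambda K+I)^{-1}-I. \tag{1}$$

The constants $\chi,\lambda,\nu$ come from the replica equations and make $A$ traceless. The Jacobian of $F$ is a matrix of rank at most one plus the diagonal matrix $E$ of *slopes*

$$E_i=\frac{m'_\nu(\rho_i,y_i)}{\langle m'_\nu(\rho,y)\rangle}-1. \tag{2}$$

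Thus $\langle E\rangle=0$ in every state. For the probit likelihood with noise variance $\sigma_0^2$ the slopes are bounded, since $(\nu+\sigma_0^{-2})^{-1}\le m'_\nu\le\nu^{-1}$.

We consider two ensembles for $A$.

**(S)** $A=O^\top\mathrm{diag}(a_1,\dots,a_N)O$, where $O$ is Haar orthogonal and $|a_i|\le L$. The empirical law of the $a_i$ tends to a law $\mathsf P$ with mean zero, variance $\sigma_A^2$ and $\int\ln|a|\,d\mathsf P>-\infty$. We write $p$ for the largest mass of an atom of $\mathsf P$. Random eigenvalues are covered by conditioning on them.

**(G)** $A$ is non-symmetric with independent $N(0,1/N)$ entries. Here $p=0$.

We call $x\in(0,1)$ *admissible* if $\min(x,1-x)<1-p$. Small $x$ are always admissible. The two spectra simulated in [4] have $p=1/2$, so every $x\ne1/2$ is admissible for them.

## 3 The noisy dynamics

Let $\xi(t)$ be independent standard Gaussian vectors. We treat two kinds of noise, each of a strength $\varepsilon$ that does not depend on $N$.

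**(R) Idealized rounding errors.** Let $F$ be any $C^1$ map whose Jacobian is a diagonal matrix $E$ with $\|E\|\le L$ plus a matrix of rank at most one. For $0<\varepsilon\le1/2$, put $\gamma(t)=F(\rho(t-1))$ and

$$\rho(t)=D'(t)AD(t)\gamma(t)+\varepsilon\sqrt{1+\langle\gamma(t)^2\rangle}\;\xi(t). \tag{3}$$

The matrices $D(t),D'(t)$ are diagonal, with independent entries $1+\varepsilon\zeta$ and $\zeta$ uniform on $[-1,1]$. We differentiate with all errors held fixed, including the additive error vector. The Jacobian of a step is then $J(t)=D'(t)AD(t)\nabla F(\rho(t-1))$.

**(T) Thermal noise.** For any $\varepsilon>0$ and a scalar $C^1$ function $f$, put

$$\rho(t)=Af(\rho(t-1))+\varepsilon\xi(t). \tag{4}$$

Here $E=\mathrm{diag}(f'(\rho))$ and $J(t)=A\,\mathrm{diag}(f'(\rho(t-1)))$. The state $\rho(0)$ is itself produced by one such step. We assume that $f$ and $f'$ are bounded and that, for some $\alpha>0$,

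$$\sup_{r\in\mathbb R}\int|f'(z)-r|^{-\alpha}e^{-|z|}\,dz<\infty. \tag{5}$$

In both cases, $E(t)$ denotes the slopes at $\rho(t-1)$. The *effective slopes* are $B(t)=D(t)E(t)D'(t-1)$ in (R), with $D'(0)=I$, and $B(t)=E(t)$ in (T).

Let $s_1\ge s_2\ge\dots$ denote singular values. Put $s(M,x)=s_{\lceil xN\rceil}(M)$ and $V_k(M)=s_1(M)\cdots s_k(M)$. The susceptibility and its exponents are

$$M(T)=J(T)\cdots J(1),\qquad \ell(x,T)=\frac1T\ln s(M(T),x). \tag{6}$$

In case (T) the chain satisfies Doeblin's condition. By Kingman's theorem, the Lyapunov exponents $\ell(x,\infty)$ then exist almost surely and do not depend on the realization of the noise.

A single step with vanishing slopes can annihilate the product (6). We measure this degeneracy by $U(t)=\langle\ln^2|E(t)|\rangle$, and call the dynamics *non-degenerate* if

$$\sup_{N,t}\mathbb E\,U(t)<\infty. \tag{7}$$

This always holds in case (T); see Appendix D.

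## 4 The results

Appendix A defines sets of matrices whose probability tends to one. The theorems hold along every sequence of matrices taken from these sets, and $\mathbb E$ is the average over the noise. The data, the map $F$ and the starting point may depend on $A$ in any way. In particular, data-model matching is not assumed.

### 4.1 Long runs and short windows

Cut $\{1,\dots,T\}$ into $m$ consecutive deterministic intervals of length at least two. Let $W_1,\dots,W_m$ be the products of the Jacobians over these *windows*.

**Theorem 1.** *Fix $\delta>0$ and let $N$ be large. Suppose that $k\le(1-\delta)N$ and $\min(k,N-k)\le(1-p-\delta)N$. For every $T$ and every choice of windows, there is a random variable $\mathcal D_k\ge0$ such that*

$$e^{-\mathcal D_k}\prod_{i\le m}V_k(W_i)\le V_k(M(T))\le\prod_{i\le m}V_k(W_i) \tag{8}$$

*and*

$$\mathbb E\,\mathcal D_k\le Cm\times\begin{cases}k\ln\dfrac{eN}{k\varepsilon}&\text{in case (R)},\\[2mm] \sqrt{kN}&\text{in case (T)}.\end{cases}$$

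*The constant $C$ depends only on $\delta$, $L$ and the ensemble, and in case (T) also on $f$ and $\varepsilon$.*

The loss per window does not depend on the window's length. Windows of length $n$ therefore give the volume growth per node and per step up to $O(1/n)$, however large $N$ and $T$ are.

### 4.2 The convergence rate is the edge of the spectrum

Define

$$\mu(t)=\sigma_A^2\langle E(t)^2\rangle.$$

For the algorithm (1), this is the formula of [4] for $\mu_\rho$, with replica averages replaced by averages over the current state. Let $\beta$ be the fraction of times $t\le T$ with $\mu(t)<1/L$, and let $\bar U$ be the time average of $U(t)$.

**Theorem 2.** *Consider (S) and (R) with $\langle E\rangle=0$, as in (1). There are $c,C>0$, depending only on $L$ and $\mathsf P$, with the following property. If $x+\varepsilon^{1/3}\le c$, then for all large $N$ and all $T\ge1/x$,*

$$\Big|\ell(x,T)-\frac1{2T}\sum_{t\le T}\ln\mu(t)\Big|\le\mathcal E+C\sqrt{\frac{\beta(1+\bar U)}{x}},\qquad \mathbb E\,\mathcal E\le C(x+\varepsilon^{1/3})\ln\frac1\varepsilon. \tag{9}$$

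*The square root is read as zero when $\beta=0$.*

The square root can be evaluated along the run. Its mean tends to zero if (7) holds and $\mathbb E\beta\to0$. In that case, and up to the stated error, the de Almeida–Thouless criterion $\mu<1$ acquires a meaning at arbitrarily long times. If the time average of $\ln\mu(t)$ is negative, all but $o(N)$ directions contract. If it is positive, a positive fraction of them expand.

### 4.3 The single-node process determines the bulk

Let $\tau$ denote the trace of a noncommutative probability space. Let $a$ be self-adjoint with law $\mathsf P$ in case (S), and circular in case (G). For an operator $w$, put $s(w,x)=\inf\{r:\tau(1_{|w|>r})\le x\}$.

Let $(b_t)$ be a bounded stationary real process with $\ln|b_1|$ integrable. Regard it as a commuting family that is free from $a$, and define

$$\Lambda(x)=\lim_{n\to\infty}\frac1n\int_0^x\ln s(ab_n\cdots ab_1,u)\,du. \tag{10}$$

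The limit exists and is concave (Appendix D). For a time-independent process, such limits are the subject of Haagerup and Schultz [16].

Let $Q_{t,n}$ be the empirical law over the nodes of $(B_i(t+1),\dots,B_i(t+n))$. Let $d$ be the Lévy–Prokhorov metric.

**Theorem 3.** *Let the dynamics be non-degenerate, and let $T=T_N\to\infty$ at any speed. Suppose that, for every $n$,*

$$\frac1T\sum_{t=0}^{T-n}\mathbb E\,d\big(Q_{t,n},\mathrm{Law}(b_1,\dots,b_n)\big)\to0. \tag{11}$$

*Then $\mathbb E|\ell(x,T)-\Lambda'(x)|\to0$ at every admissible $x$ where $\Lambda$ is differentiable.*

So whenever the single-node statistics are insensitive to the order of the limits $N\to\infty$ and $T\to\infty$, these exponents are too.

### 4.4 A closed form

For a positive variable $h$, the S-transform is $S_h(-x)=(1-x)r/x$, where $r>0$ solves $\tau\big(rh/(1+rh)\big)=x$. Put

$$\mathcal L_t(x)=-\tfrac12\ln S_{a^*a}(-x)-\tfrac12\ln S_{B(t)^2}(-x). \tag{12}$$

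**Theorem 4.** *Let the dynamics be non-degenerate, and let $T=T_N\to\infty$ at any speed. Assume one of the following.*

1. *The ensemble is (G).*
2. *The ensemble is (S), the law $\mathsf P$ is symmetric about zero, and the time average of the expected distance $d$ between the empirical laws of $B(t)$ and $-B(t)$ tends to zero.*

*Then, for every $x\in(0,1)$,*

$$\mathbb E\Big|\ell(x,T)-\frac1T\sum_{t\le T}\mathcal L_t(x)\Big|\to0.$$

Hypothesis (11) is not needed here. The fixed matrix has the spectrum that [9, 10] give for freshly drawn isotropic matrices. For (G) we have $S_{a^*a}(-x)=1/(1-x)$, so $\mathcal L_t(x)$ solves

$$\Big\langle\frac{B(t)^2}{e^{2\mathcal L_t(x)}+xB(t)^2}\Big\rangle=1. \tag{13}$$

Without the symmetry in case 2, the functional (10) need not reduce to (12). Appendix D gives an example.

## 5 Two chaotic networks

The following statements concern the infinite-time exponents of the finite system. They need no hypothesis on the run.

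The first network belongs to the memory-free family of [4, Appendix A.2], because an even nonlinearity has zero mean slope in a centred Gaussian field.

**Corollary 1.** *Consider (S) with symmetric $\mathsf P$, and (T) with $f(\rho)=\cos\omega\rho$. For every $\varepsilon>0$ and all sufficiently large $\omega$,*

$$\ell(x,\infty)\to-\tfrac12\ln\big[S_{a^2}(-x)S_{b^2}(-x)\big],\qquad 0<x<1,$$

*in probability as $N\to\infty$. Here $b=\omega\sin(\omega\sqrt v\,Z)$, the variable $Z$ is standard Gaussian, and $v$ is the unique solution of*

$$v=\varepsilon^2+\tfrac12\sigma_A^2\big(1+e^{-2\omega^2v}\big).$$

For instance, let $A$ have eigenvalues $\pm1$ in equal proportions. As $\omega\to\infty$, the limiting spectrum is $\ln\omega+\frac12\ln\frac{1-x}{2-x}+o(1)$.

The second network is the classical one with additive noise [1, 2].

**Corollary 2.** *Consider (G) and (T) with $f(\rho)=\tanh g\rho$. For every $\varepsilon>0$ there is $c>0$ such that, for each $g\ge1$, with probability tending to one, at least $cN/g$ Lyapunov exponents exceed $\frac12\ln(cg)$. In particular, the network is extensively chaotic for $g>1/c$.*

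## 6 Summary and Outlook

Weak noise prevents a fixed random matrix from systematically undoing the volume growth of earlier steps. Long runs can therefore be analyzed through short windows, where free probability applies. For non-degenerate runs, this identifies the rate formula of [4] as the edge of a spectrum and expresses the admissible part of that spectrum through the single-node process.

Three questions remain open here. The noiseless case is not covered, although in case (R) the loss in Theorem 1 grows only like $\ln(1/\varepsilon)$. The largest $o(N)$ exponents are not located, and could lie above the edge. Finally, we have not proved that the algorithm (1) keeps its replica statistics forever, which is why Theorem 2 uses the statistics of the run.

## Appendix A: Two properties of typical matrices

### A.1 Lower bound on the minors

**Lemma 1.** *Fix $\delta>0$. With probability tending to one, $|\det A_{IJ}|\ge(k/eN)^{Ck}$ for every $k$ allowed in Theorem 1 and all index sets with $|I|=|J|=k$.*

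*Proof.* It suffices to show that

$$\mathbb E_A|\det A_{IJ}|^{-1/8}\le(eN/k)^{Ck}. \tag{A.1}$$

Markov's inequality and a union bound over the at most $(eN/k)^{2k}$ pairs then leave a failure probability of at most $\sum_k(k/eN)^k\to0$.

For (G), the variable $N^{k/2}|\det A_{IJ}|$ is a product of independent $\chi$ variables with $1,\dots,k$ degrees of freedom, which gives (A.1). For (S) we use three steps. Let $o_i$ be the columns of $O$, and put $l=|I\setminus J|\le\min(k,N-k)$.

*Step 1: the maximum over $O$ is at least $c^k$.* Choose $c>0$ so that, for large $N$, the interval $[-3c,3c]$ contains at most $\delta N/2$ eigenvalues and every interval of length $2c$ contains at most $(p+\delta/2)N$. Call an eigenvalue small if its modulus is below $c$.

We form $l$ disjoint pairs of eigenvalues, each with a gap of at least $2c$. First pair small eigenvalues with eigenvalues outside $[-3c,3c]$, until there are $l$ pairs or no small ones remain. This gives $l_1\le\delta N/2$ pairs. Sort the remaining eigenvalues, and pair the $i$th with the $(i+N-l-l_1)$th for $i\le l-l_1$. These gaps exceed $2c$ because $N-l-l_1\ge(p+\delta/2)N$.

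At least $k-l$ unpaired eigenvalues are not small. Indeed, if all small ones were used, then $N-2l\ge k-l$ remain. Otherwise at least $N-\delta N/2-l\ge k-l$ remain.

For $i\in I\cap J$, take $o_i$ to be the basis vector of such an unpaired eigenvalue. Match $I\setminus J$ with $J\setminus I$, and give each matched couple the normalized sum and difference of the basis vectors of one pair. Then $A_{IJ}$ is a permuted diagonal matrix with entries of modulus at least $c$.

*Step 2: the second moment.* As a function of $O$, the minor lies in the span of the functions $\det O_{SI}\det O_{S'J}$. This space is invariant under left translation and has dimension at most $\binom Nk^2$. In such a space, the squares of an orthonormal basis sum to a constant, which equals the dimension. By Cauchy–Schwarz and Step 1,

$$\mathbb E_A(\det A_{IJ})^2\ge c^{2k}\tbinom Nk^{-2}.$$

*Step 3: the negative moment.* Generate $(o_i)_{i\in I\cup J}$ by Gram–Schmidt from independent uniform unit vectors $g_i$, in the order $I\cap J$, $I\setminus J$, $J\setminus I$. Write $g_S$ and $o_S$ for exterior products. For $S=I\cap J$, $I$ and $I\cup J$ we have $g_S=v_So_S$ with $0<v_S\le1$. The $v_S$ are independent of the $o_i$. Since $v_S^2$ is a product of $\mathrm{Beta}(\frac{N-j}2,\frac j2)$ variables over $1\le j<|S|$, the mean of $\ln v_S$ is at least $-Ck$.

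With $\iota$ denoting the interior product, put

$$G=\Big(g_I,\ \big(\textstyle\bigwedge^k\mathrm{diag}(a_i)\big)\big(g_{I\cap J}\wedge\iota_{g_I}g_{I\cup J}\big)\Big)=\pm v_I^2\,v_{I\cap J}\,v_{I\cup J}\det A_{IJ}.$$

Then $|G|\le|\det A_{IJ}|$ and $\mathbb E_AG^2\ge(k/eN)^{Ck}$. Moreover, $G^2$ is a homogeneous polynomial of degree at most $8$ in each $g_i$.

The Carbery–Wright inequality [17] states that a polynomial $Q\ge0$ of degree at most $8$ in a Gaussian vector satisfies $\mathbb P(Q\le r\,\mathbb EQ)\le Cr^{1/8}$, in every dimension. Hence

$$\mathbb EQ^{-1/16}\le C(\mathbb EQ)^{-1/16}.$$

For homogeneous $Q$, the same bound holds on the sphere, by independence of radius and direction and Jensen's inequality. Apply it to $G^2$ and its successive partial averages, one vector at a time. We obtain $\mathbb E_A|G|^{-1/8}\le C^{2k}(\mathbb E_AG^2)^{-1/16}$, which proves (A.1). ∎

### A.2 Freeness from all diagonal matrices at once

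Fix a word in $A$, $A^\top$ and finitely many diagonal matrices of norm at most one. Its expected normalized trace differs by $o(1)$ from the value obtained when $A$ is replaced by the free variable $a$. This is asymptotic freeness for Haar orthogonal matrices [18]. It is uniform in the diagonal matrices, as one sees by passing to subsequences.

The normalized trace is $C/\sqrt N$-Lipschitz in $O$ for the Hilbert–Schmidt norm. By concentration on the orthogonal group [19, Section 4.4], a deviation of fixed size $\delta$ has probability at most $Ce^{-c\delta^2N^2}$. A $\delta$-net of the diagonal matrices has only $(C/\delta)^{CN}$ elements. So, with probability tending to one, the approximation holds for all diagonal matrices simultaneously, including those that depend on $A$. For (G), condition on the singular values and apply the same argument to the two Haar factors.

A diagonal argument now gives sets of probability tending to one on which this holds for every fixed word and Lemma 1 holds for every fixed $\delta$. For (G) we also require $\|A\|\le3$. These are the sets used in Section 4.

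The *free model* of a window $W=J(t+n)\cdots J(t+1)$ is $w=aB(t+n)\cdots aB(t+1)$, where $a$ is free from the algebra of diagonal matrices.

**Lemma 2.** *Fix $n$, $\delta>0$ and $0<x<x'<1$. For large $N$, every window of length $n$ satisfies*

$$s(W,x')\le3s(w,x)+\delta,\qquad s(W,x)\ge\tfrac13s(w,x')-\delta, \tag{A.2}$$

$$|\ln s(W,x)|+|\ln s(w,x)|\le\frac C{1-x}\sum_{t\in\text{window}}\big(1+\sqrt{U(t)}\big). \tag{A.3}$$

*Proof.* By the uniform convergence of moments, the singular value law of $AB(t+n)\cdots AB(t+1)$ is uniformly close to that of $w$. In case (T) this matrix is $W$. In case (R) it differs from $D'(t+n)^{-1}WD'(t)$ by a matrix of rank at most $n$. The two diagonal factors change singular values by a factor of at most $3$. This proves (A.2).

For (A.3), remove the rank-one terms and replace the singular values of $A$ below $\delta_N$ by $1$. Let $\delta_N\to0$ so slowly that the normalized log-determinant stays bounded below. This changes $W$ by rank $o(N)$, into a matrix $\tilde W$ with

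$$\|\tilde W\|\le C^n,\qquad N^{-1}\ln|\det\tilde W|\ge-\sum_t\big(C+\sqrt{U(t)}\big).$$

Now use $|\det\tilde W|\le\|\tilde W\|^{k-1}s_k(\tilde W)^{N-k+1}$. The bound for $w$ follows in the same way from the Fuglede–Kadison determinant. ∎

## Appendix B: Proof of Theorem 1

The upper bound in (8) is submultiplicativity of $V_k(M)=\|\bigwedge^kM\|$. We prove the lower bound.

### B.1 Isolating the junctions

Let $t_j$ be the last time of window $j$. For $j<m$, define a junction matrix $S_j$ and a vector $z$ of $2N$ variables.

- In case (R), $S_j=D'(t_j)AD(t_j)$, and $z$ consists of the variables $\zeta$ at time $t_j$.
- In case (T), $S_j=E(t_j+1)AE(t_j)$, and $z=(\rho(t_j),\rho(t_j-1))$.

In both cases $S_j=\mathrm{diag}(d')A\,\mathrm{diag}(d)$. Each diagonal entry is $\phi$ of one coordinate of $z$, with $\phi(z)=1+\varepsilon z$ or $\phi=f'$ respectively. There are $\alpha$ and $Z_0$ such that

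$$\sup_r\int|\phi(z)-r|^{-\alpha}e^{-|z|}dz\le Z_0. \tag{B.1}$$

In case (T) this is (5). In case (R) take $\alpha=1/2$ and $Z_0=6\varepsilon^{-1/2}$.

Collecting the remaining factors gives

$$M(T)=X_mS_{m-1}X_{m-1}\cdots S_1X_1.$$

Each $W_j$ is $X_j$ multiplied by matrices of bounded norm, so $V_k(W_j)\le C^kV_k(X_j)$.

Fix $j$, and put $X=X_{j+1}$ and $Y=X_jS_{j-1}\cdots X_1$. Describe the run by its states $\rho(t)$ and, in case (R), the variables $\zeta$. Condition on all of these except $z$. This fixes both $X$ and $Y$. It is essential that we condition on the later *states*, and not on the later noise $\xi$.

Let $u$ be a top right singular vector of $\bigwedge^kX$, and $v$ a top left singular vector of $\bigwedge^kY$. Then

$$V_k(XS_jY)\ge V_k(X)V_k(Y)\,\Big|\sum_{|I|=|J|=k}u_Iv_J\det A_{IJ}\prod_{i\in I}d'_i\prod_{i\in J}d_i\Big|. \tag{B.2}$$

Choose $I$ and $J$ to maximize $|u_I|$ and $|v_J|$, so that $|u_Iv_J|\ge\binom Nk^{-1}$. Let $\hat z$ be the corresponding $2k$ coordinates of $z$, and condition on the other coordinates as well.

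The sum in (B.2) is now $u_Iv_J\det A_{IJ}\,P(\phi(\hat z))$. Here $P$ is affine in each of its $2k$ variables, and the product of all of them has coefficient one. By Lemma 1,

$$V_k(XS_jY)\ge(k/eN)^{Ck}\,|P(\phi(\hat z))|\,V_k(X)V_k(Y). \tag{B.3}$$

### B.2 The polynomial is rarely small

Write $P=P_1x_{2k}+P_0$. By (B.1), integrating $|P|^{-\alpha}e^{-|\hat z_{2k}|}$ over the last coordinate gives at most $Z_0|P_1|^{-\alpha}$. The polynomial $P_1$ has the same form as $P$, with one variable fewer. By induction,

$$\int|P(\phi(\hat z))|^{-\alpha}e^{-\|\hat z\|_1}d\hat z\le Z_0^{2k}. \tag{B.4}$$

The conditional density $\pi$ of $\hat z$ is proportional to $e^{-\|\Xi\|^2/2}$, on $[-1,1]^{2k}$ in case (R) and on $\mathbb R^{2k}$ in case (T). Here $\Xi$ collects the noise vectors that depend on $\hat z$ when (3) or (4) is solved for $\xi$. It is $\xi(t_j)$ in case (R), and $(\xi(t_j-1),\xi(t_j),\xi(t_j+1))$ in case (T).

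Moving every coordinate of $\hat z$ by at most $h$ changes $\Xi$ by at most $Ch\sqrt N$ in norm. In case (R), this constant does not depend on $\varepsilon$ or on the state, because of the scaling of the last term in (3).

Take $h=k/N$. Every point $\hat z$ of the domain is a corner of a cube of side $h$ inside the domain. On that cube, $\|\Xi\|^2/2$ exceeds its value at $\hat z$ by at most $Ck(1+\|\Xi\|/\sqrt N)$. The cube has probability at most one, so

$$\ln\pi(\hat z)\le H:=2k\ln(N/k)+Ck\big(1+\|\Xi\|/\sqrt N\big).$$

Together with (B.4), this gives $\mathbb E\big[|P|^{-\alpha}e^{-\|\hat z\|_1-H}\big]\le Z_0^{2k}$. Remove the conditioning and use $\mathbb E\ln^+R\le\ln(1+\mathbb ER)$ for $R\ge0$. We obtain

$$\alpha\,\mathbb E\ln^+\frac1{|P|}\le\ln(1+Z_0^{2k})+\mathbb E\|\hat z\|_1+\mathbb EH.$$

Unconditionally, $\Xi$ is standard Gaussian, so $\mathbb EH\le Ck\ln(eN/k)$. In case (R), $\|\hat z\|_1\le2k$. In case (T), $\|\hat z\|_1\le\sqrt{2k}\,\|z\|$, whose mean is at most $C\sqrt{kN}$ because $f$ is bounded. Multiplying (B.3) over the junctions proves the theorem. ∎

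### B.3 Individual exponents

For $j<k$, the quotient $V_k/V_j$ lies between $s_k^{k-j}$ and $s_j^{k-j}$. Applying (8) to both indices gives

$$\ln s_k(M(T))\le\sum_i\ln s_j(W_i)+\frac{\mathcal D_j}{k-j},\qquad \ln s_j(M(T))\ge\sum_i\ln s_k(W_i)-\frac{\mathcal D_k}{k-j}. \tag{B.5}$$

If some window has rank below $k$, both inequalities hold trivially.

## Appendix C: Proof of Theorem 2

### C.1 Alternating centred words

Let $w^\circ=x_1\cdots x_r$, where the letters are self-adjoint, centred, and taken alternately from two free algebras. Put $\|x\|_2^2=\tau(x^*x)$ and $\Pi=\prod_j\|x_j\|_2$. Then

$$\tau|w^\circ|^2=\Pi^2,\qquad \tau|w^\circ|^4=\Pi^4\Big[1+\sum_j\Big(\frac{\tau x_j^4}{\|x_j\|_2^4}-1\Big)\Big], \tag{C.1}$$

$$\|w^\circ\|\le(2r+1)\,\Pi\max_j\frac{\|x_j\|}{\|x_j\|_2}. \tag{C.2}$$

For (C.1), centre the middle square repeatedly:

$$|w^\circ|^2=\Pi^2+\sum_j\Big(\prod_{i<j}\|x_i\|_2^2\Big)\,x_r\cdots x_{j+1}(x_j^2-\tau x_j^2)x_{j+1}\cdots x_r.$$

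The summands are alternating centred words of different lengths. They have trace zero and are orthogonal, which gives both identities.

Inequality (C.2) is the Haagerup-type bound of [20, 21]. On the free product Hilbert space, each letter is the sum of a creation part and an annihilation part, both of norm $\|x_j\|_2$, and a length-preserving part of norm at most $\|x_j\|$. Only $2r+1$ products of these parts survive: creations, followed by at most one length-preserving part, followed by annihilations.

### C.2 Good windows

Put $u=x+\varepsilon^{1/3}$ and $n=\lfloor c_1/u\rfloor$, where $c_1$ is a small constant. Choosing $c\le c_1/2$ ensures $n\ge2$. Call a window *good* if $\mu(t)\ge1/L$ throughout it.

Consider a good window with length in $[n,2n)$. Let $w$ be its free model, and let $w^\circ$ be the same word with $E(t)$ in place of $B(t)$. All letters of $w^\circ$ are centred, and $\Pi=\prod_t\sqrt{\mu(t)}$.

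By (C.1) and the Paley–Zygmund inequality, $|w^\circ|\ge\Pi/2$ on a projection of trace at least $1/(Cn)$. This trace exceeds $3u$ if $c_1$ is small.

Next expand $w$ in the differences $B(t)-E(t)$, which have norm at most $C\varepsilon$. A term with $r$ differences contains at most $r+1$ alternating centred words. By (C.2),

$$\|w-w^\circ\|\le\Pi\sum_{r\ge1}\binom{2n}r(C\varepsilon)^r(Cn)^{r+1}\le\frac\Pi4$$

for small $c_1$, since $\varepsilon n^3\le c_1^3$. Hence

$$s(w,3u)\ge\Pi/4,\qquad\|w\|\le Cn\Pi. \tag{C.3}$$

### C.3 The two bounds

For the lower bound, use windows with lengths in $[n,2n)$, and take $j=\lceil uN\rceil$ and $k=2j$ in (B.5). By (A.2) and (C.3), every good window has $s_k(W)\ge\Pi/13$ for large $N$. By Theorem 1, the mean loss per step is at most

$$\frac Cn\ln\frac e{u\varepsilon}\le Cu\ln\frac1\varepsilon.$$

This bounds $\ell(u,T)$ from below, and $\ell(x,T)\ge\ell(u,T)$.

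For the upper bound, put $n'=\lfloor1/x\rfloor\ge n$ and use windows with lengths in $[n',2n')$. Take $k=\lceil xN\rceil$ and $j=\lceil k/2\rceil$ in (B.5). Cut each good window into $q$ blocks with lengths in $[n,2n)$. By (C.3), its free model has norm at most $(Cn)^q\Pi$, so $s_j(W)\le4(Cn)^q\Pi$. The mean loss per step is at most

$$\frac{C\ln(Cn)}n+Cx\ln\frac e{x\varepsilon}\le Cu\ln\frac1\varepsilon.$$

In both partitions, the windows that are not good cover at most $2\beta T/x$ times. On them we use (A.3), together with the bound $|\ln\mu(t)|\le C(1+\sqrt{U(t)})$ from Jensen's inequality. By Cauchy–Schwarz, they contribute at most $C\sqrt{\beta(1+\bar U)/x}$ per step. This proves (9). ∎

## Appendix D: Proofs of Theorems 3 and 4

### D.1 A common reduction

We first check (7) in case (T). We have

$$\alpha\ln^+\frac1{|f'(z)|}\le|z|+\ln^+\big(|f'(z)|^{-\alpha}e^{-|z|}\big),$$

and $(\ln^+r)^2\le r$. Each $\rho_i(t)$ has a density bounded by $1/\varepsilon$, and $\mathbb E\langle\rho(t)^2\rangle\le C$. So (5) gives (7).

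Now take an admissible interval $[x_-,x_+]$ with $x$ in its interior. Use windows of a fixed length $n$, except for a last one with length in $[n,2n)$. Let $w_i$ be their free models.

By (A.3) and (7), the logarithms of the singular values considered below are bounded in $L^2$. Any family of windows of small expected proportion can therefore be discarded at a small cost in $L^1$. We discard the last window, and those containing a time with $U(t)>R$, where $R\to\infty$ after $N\to\infty$.

On the remaining windows, (A.3) bounds the singular values from below. The $\delta$ in (A.2) can then be absorbed into a constant factor. Applying (B.5) between $x$ and the midpoints of $[x_-,x]$ and $[x,x_+]$ gives

$$\frac1T\sum_i\ln s(w_i,x_+)-\mathcal E\le\ell(x,T)\le\frac1T\sum_i\ln s(w_i,x_-)+\mathcal E,\qquad\limsup_N\mathbb E\,\mathcal E\le\frac Cn. \tag{D.1}$$

Here $C$ may depend on $x$ and $x_\pm$, but not on $n$.

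### D.2 Proof of Theorem 3

Put $w^{(n)}=ab_n\cdots ab_1$. The functional $w\mapsto\int_0^x\ln s(w,u)\,du$ is subadditive under products [22, Theorem 4.2]. At $x=1$ it is additive, being the logarithm of the Fuglede–Kadison determinant. It is concave in $x$.

By stationarity, the limit (10) therefore exists, is finite and is concave. Convergence of concave functions implies that $n^{-1}\ln s(w^{(n)},x)\to\Lambda'(x)$ wherever $\Lambda$ is differentiable.

Take points of differentiability $x'_-<x_-$ and $x'_+>x_+$. The singular value law of a free model depends continuously on $Q_{t,n}$. By (11), all but a vanishing expected proportion of the windows satisfy

$$s(w_i,x_-)\le2s(w^{(n)},x'_-),\qquad s(w_i,x_+)\ge\tfrac12s(w^{(n)},x'_+).$$

Insert these bounds in (D.1). Let $N\to\infty$, then $n\to\infty$, and finally $x'_\pm\to x$. ∎

### D.3 Proof of Theorem 4

We claim that a free model satisfies

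$$-\tfrac12\ln S_{w^*w}(-x)=\sum_{t\in\text{window}}\mathcal L_t(x). \tag{D.2}$$

We use the multiplicativity of the S-transform for free factors. The two arguments below adapt standard ones for R-diagonal elements [20, 23].

In case 1, write $a=uh$, where $u$ is a Haar unitary and $u$, $h$ and the diagonal matrices are free. Let $\mathcal M$ be the algebra generated by $h$ and the diagonal matrices. The algebras $u^j\mathcal Mu^{-j}$ are free. Up to a unitary factor, $w$ is a product of the elements $u^jhB(t)u^{-j}$, with a different $j$ for each time. This gives (D.2).

In case 2, suppose first that every letter of $w=x_{2n}\cdots x_1$ has a symmetric law with no atom at zero. Let $\varsigma_i$ be the sign of $x_i$, and put

$$u_i=\varsigma_{i-1}\cdots\varsigma_1,\qquad y_i=u_i^*|x_i|u_i.$$

Then $w=u_{2n+1}y_{2n}\cdots y_1$. Take a product of centred polynomials in the $y_i$, with distinct neighbouring indices, and cancel the factors $\varsigma_i^2=1$. The result is a word whose index changes by one from each letter to the next, so it alternates between the two free algebras.

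Its letters have the form $\varsigma_i$, $P(|x_i|)$ or $\varsigma_iP(|x_i|)$, with $P(|x_i|)$ centred. By symmetry all of them are centred, so the word has trace zero. Hence the $y_i$ are free, and (D.2) follows.

If the empirical laws of the slopes are only asymptotically symmetric, (D.2) holds up to $o(1)$ on the windows with $U(t)\le R$. This is because the joint laws of their slopes lie in a compact set on which both sides are continuous.

It remains to compare S-transforms with singular values. Let $h=w^*w$ and $\tau(rh/(1+rh))=x$. Bounding the integrand on either side of a quantile gives

$$r\,s(w,x')^2\ge x-x'\quad(x'<x),\qquad r\,s(w,x')^2\le\frac x{x'-x}\quad(x'>x).$$

So, after moving $x_\pm$ slightly outwards, we may replace $\ln s(w_i,x_\pm)$ in (D.1) by the left side of (D.2). The cost per window does not depend on $n$. Letting $n\to\infty$ places $\ell(x,T)$ between the time averages of $\mathcal L_t(x_+)$ and $\mathcal L_t(x_-)$, up to $o(1)$ in $L^1$.

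By the same comparison and Markov's inequality, $|\mathcal L_t|\le C(1+\sqrt{U(t)})$ near $x$. By compactness, the functions $\mathcal L_t$ are equicontinuous where $U(t)\le R$. We may therefore let $x_\pm\to x$. In both cases $p\le1/2$, so only $x=1/2$ can fail to be admissible. That value follows by monotonicity. ∎

### D.4 An example without symmetry

Let $a=\pm1$ with equal weights. Let $b_t=b$ be centred and take two values, with weights $q<1/2$ and $1-q$. The algebra generated by $a$ and $b$ has a part of trace $2q$ consisting of $2\times2$ blocks. On these blocks, $|\det(ab)|=\tau b^2$.

By (C.2), both singular values of $(ab)^n$ on such a block are within a factor $Cn$ of $(\tau b^2)^{n/2}$. Hence $\Lambda'$ is constant on $(0,2q)$. The function (12) is strictly decreasing, because $|b|$ is not constant.

## Appendix E: Proofs of the corollaries

Both nonlinearities satisfy (5). The critical points of $f'$ are non-degenerate. For the cosine, $f'$ is periodic, and for the hyperbolic tangent, $|f''|$ decays only exponentially. Hence the set $\{|f'-r|\le\delta\}$ has measure at most $C\delta^c$ under $e^{-|z|}dz$, uniformly in $r$.

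Theorem 4 allows $T_N$ to grow arbitrarily fast. Limits and lower bounds that hold for every such choice therefore pass to $\ell(x,\infty)$.

*Proof of Corollary 1.* Consider the phases $\varphi=\omega\rho$ modulo $2\pi$. Given the previous state, they are independent wrapped Gaussians with centres $\omega(A\cos\varphi)_i$. Each has a density $\psi$ with

$$|2\pi\psi-1|\le q:=2\sum_{j\ge1}e^{-j^2\omega^2\varepsilon^2/2}.$$

By the continuity equation, the velocity field $1-1/(2\pi\psi)$ translates this density at unit speed. Its modulus is at most $q/(1-q)$. Two runs can therefore be coupled so that the Euclidean distance of their phases on the torus shrinks at every step by the factor $\vartheta=\omega Lq/(1-q)$. For large $\omega$ we have $\vartheta<1$.

We also use the following special case of state evolution [6, Theorem 4.3]. Let $f$ be even, and start (4) from independent $N(0,v_0)$ entries. Then the Onsager coefficients tend to zero, and at each fixed time the empirical law of $\rho(t)$ tends to $N(0,v_t)$, where

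$$v_t=\varepsilon^2+\sigma_A^2\,\mathbb Ef(\sqrt{v_{t-1}}Z)^2.$$

For $v_0=v$ this sequence is constant.

Couple the last $t_0$ steps of our run before any time $t\ge t_0$ with this reference run. The resulting phases differ by at most $\pi\vartheta^{t_0}\sqrt N$. Let $N\to\infty$ and then $t_0\to\infty$. On a set of matrices of probability tending to one, the empirical law of $B(t)$ converges in time average to the symmetric law of $b$. Case 2 of Theorem 4 gives the result. ∎

*Proof of Corollary 2.* Since $\|A\|\le3$ and $|f|\le1$, at least half of the entries of $Af(\rho)$ have modulus at most $5$, in every state. The noise moves each of them into $[-1/g,1/g]$, independently, with probability at least $c'/g$. The slope there is at least $g/3$.

So there is $c_0=c_0(\varepsilon)$ such that, with probability tending to one uniformly in $t$, at least $2c_0N/g$ slopes are at least $g/3$. For $x=c_0/g$, equation (13) then gives

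$$1\ge\frac{2x}{9e^{2\mathcal L_t(x)}/g^2+x},\qquad\text{that is,}\qquad e^{2\mathcal L_t(x)}\ge\frac{c_0g}9.$$

The exceptional times are negligible because $\mathcal L_t(x)$ is bounded in $L^2$. Case 1 of Theorem 4 proves the claim with $c=c_0/10$. ∎
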